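# Bilinear and Polyhedral Separation of Sets Containing Randomly Perturbed Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Separating two point sets in $R^n$ by two planes is NP-complete. We show how to find the planes when polynomially many randomly perturbed points are hidden among the data. These points have arbitrary centers with bounded second moments, and carry Gaussian noise of a fixed relative size. The planes are fixed in advance, and each must form a part of the class boundary near the origin. An adversary may place all the other points, and the algorithm is not told which points are which. The result covers both configurations of two planes, and polyhedra with any fixed number of facets. Polynomially many convex programs yield, with high probability, planes that make no more errors than there are adversarial points very close to two planes at once. If every point is perturbed in this way, the separation is exact. Unless NP = RP, the exception cannot be removed, and the relative noise on $N$ points cannot be lowered to a small multiple of $1/\sqrt{\ln N}$.

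## 1 Introduction

When can two finite sets $\mathcal A$ and $\mathcal B$ in $R^n$ be separated efficiently by two planes? The general problem is NP-complete [6, 17]. Bennett and Mangasarian [4] wrote it as a bilinear program and solved every one of their test problems, whose points were uniform on the sphere. This suggests that hard instances are fragile. It leaves open how much randomness is needed to destroy them, since the data of applications are far from uniform.

Most efficient methods for learning such separations restrict the *whole* distribution of the points. It is required to be symmetric [3], uniform [5], Gaussian [21, 23], log-concave [9, 22], or a product of its relevant and irrelevant parts [10]. Following Spielman and Teng [19], distributions with added Gaussian noise have also been studied [7, 13]. Those results assume light tails and return a polynomial classifier instead of planes. Without a dimension-free bound on the norms of the points, their exponent of $n$ grows with the accuracy. For arbitrary distributions with margin $\gamma$, Klivans and Servedio [15] learn an intersection of two halfspaces in time $n^{O(\log(1/\gamma))}$. The general bounds known to us remain superpolynomial [1, 18, 24].

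We restrict only an unknown *subset* of the data, which we call the seed. It consists of polynomially many arbitrary centers, each moved by Gaussian noise. In every direction the variance of the noise must be at least a fixed fraction of the second moment of the centers. The other points may vastly outnumber the seed, and may be chosen after seeing it, as in the semirandom model of Feige and Kilian [11]. They can therefore change every mean and covariance that a moment method would use.

Suppose that the planes are fixed in advance and that each carries a piece of the boundary near the origin. Theorem 4.1 then gives a separation whose errors are bounded by the number of adversarial points very close to two planes at once. Under these assumptions there are two consequences.

* If all points are perturbed, both bilinear separation problems of [4], and Megiddo's problem [17] with a fixed number of planes, are solved exactly in polynomial time.
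* The planes can be learned in time polynomial in $n$, the reciprocal margin and the reciprocal error, under *every* distribution that has a perturbed component of inverse polynomial weight (Corollary 4.1). The margin is needed only where two planes meet.

The proof rests on two observations. First, within a large ball, the convex hull of $\mathcal A$ almost coincides with the unknown polyhedron. A linear program therefore recovers a facet very accurately from a direction that is only roughly right. Second, a semidefinite program of fixed degree finds such a direction. Both steps impose one constraint per point and take no averages, so additional points cannot mislead them.

The body of halfspaces containing $\mathcal A$ was used by Vempala [22], and our semidefinite program is its Lasserre relaxation [16]. The analysis borrows two ideas: certifying the spread of a Gaussian by sums of squares [14], and reweighting a relaxed solution [2].

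Section 2 gives the model and three lemmas. Section 3 locates the planes, and Section 4 converts them into a separation. Section 5 contains the hardness results.

We denote the Euclidean norm by $|x|$, and put $\langle x\rangle=(1+|x|^2)^{1/2}$. A prime denotes transposition, $e_i$ is a coordinate vector, and $P_U$ is the orthogonal projection onto a subspace $U$. For an affine function, $\|\ell\|$ is the norm of its coefficient vector, so that $|\ell(x)|\le\|\ell\|\langle x\rangle$. For a quadratic function it is the Frobenius norm of its symmetric matrix of order $n+1$. Data are treated as real numbers. "Polynomial time" counts arithmetic operations, eigenvector computations, and the number and size of the convex programs solved (see Remark 3.1).

## 2 Perturbed Points and Their Convex Hull

Let $n,k\ge2$, $R\ge1$ and $0<\rho\le1$. Let $\ell_j(x)=u_j\cdot x+\ell_j(0)$ for $j=1,\dots,k$, where $|u_j|=1$. Let $V$ be the span of the $u_j$. We assume that no data point lies on any of the planes $\ell_j=0$.

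**Definition 2.1 (Separation by exposed planes)** *We consider two configurations.*

* **(P)** *A data point is in $\mathcal A$ if all $\ell_j$ are positive there, and in $\mathcal B$ otherwise.*
* **(X)** *Here $k=2$. A data point is in $\mathcal A$ if $\ell_1\ell_2$ is positive there, and in $\mathcal B$ otherwise.*

*The planes are **$(R,\rho)$-exposed** if for each $j$ there is a point $y_j$ such that*
$$|y_j|\le R,\qquad \ell_j(y_j)=0,\qquad \ell_i(y_j)\ge\rho\quad(i\ne j).$$
*In configuration (X) the last condition is replaced by $|\ell_i(y_j)|\ge\rho$.*

For $k=2$ these are the two topologies of [4], up to an exchange of $\mathcal A$ and $\mathcal B$. Two planes through the origin at angle $\theta$ are $(1,\sin\theta)$-exposed. Our bounds are polynomial in $1/\rho$, so nearly parallel planes are allowed.

**Definition 2.2 (Seed)** *A **seed** is a subset of the data of the form $x_i=z_i+g_i$, $i=1,\dots,N$. The $z_i$ and $g_i$ are all independent, the $g_i$ are standard Gaussian vectors, and*
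$$\frac1N\sum_i E\,z_iz_i'\preceq R^2I. \tag{1}$$
*The planes are fixed before the seed is drawn. The remaining data are arbitrary, subject to Definition 2.1, and may depend on the seed.*

The centers $z_i$ may be deterministic. The relative size of the noise is $1/R$. We write $x=z+g$ for a seed point with a uniformly random index.

Throughout Sections 2–4 the planes are $(R,\rho)$-exposed and
$$N\ge(n/\rho)^C. \tag{2}$$
A *constant* depends only on $k$ and $R$. We write $a\lesssim b$ if $a\le(n/\rho)^cb$ for a constant $c$. The constant $C$ is chosen last. Thus a quantity that is $\lesssim N^{-a}$ is at most $N^{-b}$ for any prescribed $b<a$. It is also smaller than any prescribed quantity that is $\gtrsim1$.

Put $t=210kR$. For a subspace $U$ of dimension at most $2k$, call $z$ *$U$-good* if $|P_Uz|^2\le8kR^2$. By (1), this has probability at least $3/4$. There is a constant $c_0>0$ such that, given a $U$-good $z$,
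$$c_0\le\text{density of }P_Ux\le1\quad\text{on }\{y\in U:|y|\le t+1\}. \tag{3}$$

Let $\mathcal S$ be the class of sets of pairs $(z,g)$ defined by at most four inequalities, strict or not, of degree at most two. The constant $D$ below is fixed in Proposition 3.2.

**Lemma 2.1 (Sampling)** *With probability at least $1-N^{-1/7}$, the following hold for all $S\in\mathcal S$.*

*(a) If $\Pr(S)\ge N^{-0.9}$, then some $(z_i,g_i)$ lies in $S$.*

*(b) Let $f$ be a monomial in $g$ of degree at most $2D$, possibly multiplied by one coordinate of $z$. Then the mean of $1_Sf$ over the seed differs from $E\,1_Sf$ by at most $N^{-1/3}$.*

The standard proof is in the Appendix. **We assume (a) and (b) until the proof of Theorem 4.1.**

**Lemma 2.2 (The hull fills the polyhedron)** *Consider configuration (P), and let $\tau=N^{-1/(2k)}$. If $|y|\le t$ and $\ell_j(y)\ge2\tau$ for all $j$, then $y\in\operatorname{conv}\mathcal A$.*

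**Proof.** Otherwise some $w$ has $w\cdot(a-y)>0$ for all $a\in\mathcal A$. Consider the set
$$S=\{\,|P_V(x-y)|\le\tau,\ \ w\cdot(x-y)\le0\,\}.$$
All $\ell_j$ are positive on $S$, so $S$ contains no seed point.

Let $v=P_{V^\perp}w$. With probability at least $1/2$, $z$ is $V$-good and $|v\cdot z|\le2R|v|$. Fix such a $z$. By (3), with probability $\gtrsim\tau^k$ the vector $P_V(x-y)$ lies in the half ball of radius $\tau$ on which $w$ is nonpositive. Independently, $v\cdot(x-y)\le0$ with at least the probability that a standard normal variable is below $-2R-t$. Hence $\Pr(S)\gtrsim N^{-1/2}$, which contradicts Lemma 2.1(a). □

Define the patch
$$G_j=\{x:\ |P_V(x-y_j)|\le\rho/2,\ \ |x|\le5Rn^2\}.$$
On $G_j$, every other $\ell_i$ has a fixed sign and absolute value at least $\rho/2$. The class of a point in $G_j$ therefore determines the sign of $\ell_j$.

**Lemma 2.3 (Rigidity)** *Let $h$ be affine or quadratic, with $\|h\|=1$. If $h\ell_j>0$ at every seed point in $G_j$, then*
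$$h=m\ell_j+h_0,\qquad \|h_0\|\lesssim N^{-0.9},$$
*where $m$ is constant or affine, respectively. If $h$ is affine, then $m>0$.*

**Proof.** Let $\pi$ be the orthogonal projection onto the plane $\ell_j=0$. Put $h_0=h\circ\pi$ and $\omega=\|h_0\|$. Then $h=m\ell_j+h_0$ with $\|m\|\lesssim1$.

With probability at least $1/2$, $z$ is $V$-good and $|z|\le2R\sqrt n$. Fix such a $z$. Take orthonormal coordinates centered at $P_Vy_j+P_{V^\perp}z$ and adapted to $u_j$, $V\cap u_j^\perp$ and $V^\perp$. Bound the three groups of coordinates in absolute value by $\rho/8$, $\rho/(8k)$ and $n$. The resulting box lies in $G_j$.

By (3), the law of $x$ dominates a multiple $\gtrsim1$ of a product probability measure on this box. The factors are uniform in $V$ and truncated normal in $V^\perp$. Under the product measure, with coordinates $\xi_l$, the functions
$$1,\qquad \xi_l,\qquad \xi_l\xi_i\ \ (l<i),\qquad \xi_l^2-E\xi_l^2$$
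are orthogonal and have norms $\gtrsim1$. The change of coordinates alters coefficient norms by factors $\lesssim1$. Hence $Eh_0^2\gtrsim\omega^2$. Since $|h_0|\lesssim\omega$ on the box, we have $|h_0|\gtrsim\omega$ with probability $\gtrsim1$.

This event does not involve the coordinate $\ell_j(x)$. When it occurs, $h$ has the sign of $h_0$ for a distance $\gtrsim\omega$ on both sides of the plane. On one of the sides, $h\ell_j<0$. Thus $G_j\cap\{h\ell_j<0\}$ has probability $\gtrsim\omega$. This set is a union of two members of $\mathcal S$ and contains no seed point. Hence $\omega\lesssim N^{-0.9}$.

If $h$ is affine, it follows that $|m|\gtrsim1$. By Lemma 2.1(a), some seed point in $G_j$ has $\ell_j\ge\rho/16$. Since $h>0$ there, $m>0$. □

## 3 Algorithms for Locating the Planes

We begin with configuration (P), for which only $\mathcal A$ is used. The mean $\bar y$ of the $y_j$ satisfies $\ell_j(\bar y)\ge\rho/2$ for all $j$. By Lemma 2.2, it solves the system
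$$|o|\le R,\qquad o\pm(\rho/4)e_i\in\operatorname{conv}\mathcal A\quad(i=1,\dots,n). \tag{4}$$
We find a solution $o$ by minimizing $|o|^2$ under the linear constraints. Put
$$r=\frac{\rho}{4\sqrt n},\qquad \sigma=\frac{\rho}{2R},\qquad M=\frac2{r\sigma},\qquad \beta=\frac1{3R}.$$
Some coordinate of $u_j$ has absolute value at least $1/\sqrt n$. Hence $r\le\ell_j(o)\le2R$.

For a point $p$, define the polar body
$$K(p)=\{w:\ w\cdot(a-p)\le1\ \text{ for all }a\in\mathcal A\}.$$
The vectors $w_j=-u_j/\ell_j(o)$ belong to $K(o)$, because
$$1-w_j\cdot(x-o)=\ell_j(x)/\ell_j(o). \tag{5}$$
Their norms lie between $1/(2R)$ and $1/r$.

**Proposition 3.1 (A linear program recovers a facet)** *Let $|d|\le50kR$. Suppose that $w_j\cdot d\ge1/2$, and that $w_j\cdot d\ge w_i\cdot d+\sqrt\tau$ for $i\ne j$. Then every maximizer $w$ of $d\cdot w$ over $K(o)$ satisfies $|w-w_j|\lesssim\sqrt\tau$.*

**Proof.** Let $\kappa=2\tau/r$. Suppose that $|v|\le t-R$ and $w_i\cdot v\le1$ for all $i$. By (5) and Lemma 2.2, $o+(1-\kappa)v\in\operatorname{conv}\mathcal A$. Taking polars gives
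$$(1-\kappa)K(o)\subset\operatorname{conv}\Big(\{w_1,\dots,w_k\}\cup\{w_0:|w_0|\le1/(t-R)\}\Big).$$
Write $(1-\kappa)w=\sum_{i=0}^k\lambda_iw_i$ as such a convex combination. We have $d\cdot w_0\le1/4$ and $d\cdot w\ge d\cdot w_j$. Therefore
$$(1-\lambda_j)\sqrt\tau\le\kappa\,d\cdot w_j\lesssim\tau,$$
and the claim follows. □

A random direction does not meet these hypotheses in general, since it is almost orthogonal to $V$. To find a suitable direction, we relax the problem of maximizing a norm over $K(p)$.

Let $W$ be a subspace of dimension at most $k$, and let $P=P_{W^\perp}$. The unknown is a linear functional $L$ on polynomials in $w$ of degree at most $2D$:
$$\begin{array}{ll}\text{maximize}&L(|Pw|^2)\\ \text{such that}&L(1)=1,\quad L(hq^2)\ge0\ \text{ whenever }\deg(hq^2)\le2D.\end{array} \tag{6}$$
Here $q$ is any polynomial, and $h$ ranges over
$$1,\qquad \beta^2-|Pw|^2,\qquad M^2-|w|^2,\qquad 1-w\cdot(a-p)\quad(a\in\mathcal A).$$
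This is a semidefinite program. Induction gives $L(|w|^{2i})\le M^{2i}$ for $i\le D$. By the Cauchy–Schwarz inequality, $|L|\le M^{2D}$ on every monomial.

**Proposition 3.2 (A semidefinite program finds a direction)** *There is a constant $D$ with the following property. Let $|p|\le4R$ and $\ell_j(p)\ge1/M$ for all $j$. Suppose that some $w^*\in K(p)$ has $|w^*|\le M$ and $|Pw^*|\ge\beta$. Let $L$ be feasible for (6), with at least half the optimal value. Let $\xi$ be a unit eigenvector of $L(Pww'P)$ for its largest eigenvalue. Then $\xi\in W^\perp$, and one of the points $p\pm48kR\,\xi$ lies outside $\operatorname{conv}\mathcal A$.*

**Proof.** Evaluation at $\beta w^*/|Pw^*|$ is feasible. Hence $L(|Pw|^2)\ge\beta^2/2$. Put
$$U=V+W,\qquad v=P_{U^\perp}w,\qquad s=|v|^2.$$
Both $s$ and $|Pw|^2-s$ are sums of squares. Hence $L$ is nonnegative on $\beta^2-s$ times any sum of squares, within the degree bound. The main step is to prove
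$$L(s)\le\beta^2/4. \tag{7}$$

Consider the set
$$S=\{z\text{ is }U\text{-good},\ \ |P_U(x-p)|\le1/(2M)\}.$$
Its seed points belong to $\mathcal A$, and $\Pr(S)\gtrsim1$ by (3). Given $S$, the vector $P_{U^\perp}g$ is still standard Gaussian and independent of $(z,P_Ug)$. Define
$$b=E\,[\,x-p-P_{U^\perp}g\mid S\,].$$
Clearly $|P_Ub|\le1/M$. By (3), the conditional law of $z$ has density at most $4/(3c_0)$ with respect to its unconditional law. So (1) gives
$$|P_{U^\perp}b|\le B:=4R+4R/(3c_0).$$

Let $q$ and $q_1$ be univariate polynomials, to be chosen depending only on $k$ and $R$. For each seed point $x=z+g$ in $S$, the constraints of (6) give
$$L\Big((1-w\cdot(x-p))\;q(v\cdot g)^2\,q_1(s)^2\Big)\ge0.$$
The multiplier involves the unknown noise $g$. This is legitimate because (6) contains every square.

Average these inequalities over the seed points in $S$. By Lemma 2.1(b) and the bound on monomials, replacing the average by the conditional expectation costs $\lesssim N^{-1/3}$. The lemma is uniform over $\mathcal S$, so it applies although $U$ and $p$ may depend on the data. We obtain
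$$L\Big(q_1(s)^2\,E\big[(1-w\cdot b-Y)\,q(Y)^2\big]\Big)\ge-1, \tag{8}$$
where $Y=v\cdot g$ is normal with mean zero and variance $s$.

We next remove $w\cdot b$. For $|a|\le1/M$,
$$2(1+w\cdot a)=|w/M+Ma|^2+(1-|w|^2/M^2)+(1-M^2|a|^2).$$
Thus $L$ is nonnegative on $1+w\cdot P_Ub$ times a square. The same identity, with $v,\beta$ in place of $w,M$, applies to $B\beta+v\cdot b$. We may therefore replace $1-w\cdot b$ in (8) by the constant $A=2+B\beta$. This gives $L(\phi(s))\ge-1$ for the polynomial
$$\phi(s)=q_1(s)^2\,E\big[(A-Y)\,q(Y)^2\big].$$

Put $\lambda=4(A+2)/\beta^2$. Take $q$ and $q_1$ to be Taylor polynomials of $e^{\lambda Y/2}$ and $e^{-\lambda^2s/4}$. We have
$$E\big[(A-Y)e^{\lambda Y}\big]=(A-\lambda s)\,e^{\lambda^2s/2}.$$
By dominated convergence, $\phi(s)\to A-\lambda s$ uniformly on $[0,\beta^2]$ as the degrees grow. Fix degrees for which $A+1-\lambda s-\phi(s)\ge0$ on this interval.

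By the Markov–Lukács theorem [20, Theorem 1.21.1], a polynomial that is nonnegative on $[0,\beta^2]$ is a sum of squares multiplied by $1$, $s$, $\beta^2-s$ and $s(\beta^2-s)$, with no increase in degree. The functional $L$ is nonnegative on all such terms. Choose $D\ge2$ large enough for every polynomial used above. Then $\lambda L(s)\le A+2$, which is (7).

The space $W^\perp$ is the orthogonal sum of $U^\perp$ and a space of dimension at most $k$. By (7), the largest eigenvalue $\Lambda$ of $L(Pww'P)$ satisfies
$$\beta^2/(4k)\le\Lambda\le\beta^2.$$
In particular $\xi\in W^\perp$. With $X=\xi\cdot w$,
$$L\big(X(\beta+X)^2\big)+L\big(-X(\beta-X)^2\big)=4\beta\Lambda.$$
After changing the sign of $\xi$ if necessary, the first term is at least $2\beta\Lambda$. The Cauchy–Schwarz inequality then shows that $L((\beta+X)^2)$ is positive, and it is at most $4\beta^2$. Put
$$\bar w=\frac{L\big(w(\beta+X)^2\big)}{L\big((\beta+X)^2\big)}.$$
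The constraints of (6) give $\bar w\in K(p)$. Also $\xi\cdot\bar w\ge\Lambda/(2\beta)\ge1/(24kR)$. Hence $\bar w$ separates $p+48kR\,\xi$ from $\mathcal A$. □

We can now find the facets one at a time. Searching parallel to the known facets ensures that the next one is new, even if it nearly coincides with one of them.

**Algorithm 3.1 (Facet algorithm (FA))** *Compute $o$ from (4). Start with the empty tuple of planes. Extend each tuple of length less than $k$ in all of the following ways.*

* *Let $W$ be the span of its normals. Let $d_1$ range over a net of mesh $r\sigma/100$ in the ball of radius $2R$ in $W$.*
* *Solve (6) with $p=o+d_1$, and take $\xi$ as in Proposition 3.2. Let $d$ range over $d_1$ and $d_1\pm48kR\,\xi$.*
* *Add to each coordinate of $d$ an independent uniform number in $[-\eta,\eta]$, where $\eta=r\sigma/(100\sqrt n)$.*
* *Maximize $d\cdot w$ over $K(o)$, and append the function $(1-w\cdot(x-o))/|w|$.*

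*Discard a branch if a step is undefined. Return all tuples of length $k$.*

Call a $k$-tuple *$\delta$-accurate* if, after reordering, $\|\hat\ell_j-\ell_j\|\le\delta$ for all $j$. Put $\delta_1=N^{-1/(5k)}$.

**Theorem 3.1 (Correctness of FA)** *In configuration (P), FA returns $\lesssim1$ tuples. With probability at least $1-\delta_1$, one of them is $\delta_1$-accurate.*

**Proof.** Each net has $\lesssim1$ points, which gives the count. Suppose that a tuple approximates the $\ell_j$, $j\in J$, to within $\delta_1$, and let $i\notin J$. We show that one of its extensions approximates a new plane.

Let $d_1$ be a net point nearest to $P_W(y_i-o)$. For $j\in J$, equation (5) gives $w_j\cdot(y_i-o)\le1-\sigma$. Also $|Pw_j|\le\delta_1/r$. Hence all three choices of $d$ satisfy
$$w_j\cdot d\le1-0.9\sigma\qquad(j\in J). \tag{9}$$
We claim that one of them satisfies
$$\max_jw_j\cdot d\ge1-\sigma/2. \tag{10}$$

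Suppose that $d_1$ does not. Then (5) gives $\ell_j(p)\ge1/M$ for all $j$. Put $\alpha=1-w_i\cdot d_1>\sigma/2$ and $w^*=w_i/\alpha$. We have $w^*\in K(p)$ and $|w^*|\le M$. Since $w_i\cdot(y_i-o)=1$,
$$w^*\cdot P(y_i-o)\ge\frac{\alpha-\sigma/100}{\alpha}\ge0.98.$$
Thus $|Pw^*|\ge\beta$. By Proposition 3.2, $o+d\notin\operatorname{conv}\mathcal A$ for one of the other two choices of $d$. By Lemma 2.2, some $\ell_j(o+d)$ is less than $2\tau$. Now (5) gives (10).

The random change of $d$ alters each $w_j\cdot d$ by at most $\sigma/100$, and leaves $|d|\le50kR$. By (9) and (10), the maximum is still at least $1/2$ and is attained outside $J$.

For $j\ne l$ we have $(w_j-w_l)\cdot(y_j-o)\ge\sigma$, so some coordinate of $w_j-w_l$ has absolute value $\gtrsim1$. The probability that two of the numbers $w_j\cdot d$ are within $\sqrt\tau$ is therefore $\lesssim\sqrt\tau$. Outside this event, Proposition 3.1 yields a new plane with error $\lesssim\sqrt\tau=N^{-1/(4k)}$. This bound does not involve the earlier errors, so the argument can be repeated $k$ times. □

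**Remark 3.1** *Program (6) is bounded. It is strictly feasible, as the uniform distribution on a small ball about $w=0$ shows. Only half of its optimal value is needed, so on rational data the ellipsoid method applies [12]. All our other programs are linear or convex quadratic.*

Configuration (X) is simpler, because $\ell_1\ell_2$ is itself a separating function.

**Algorithm 3.2 (Quadric algorithm (QA))** *By linear programming, find a quadratic function that is at least $1$ on $\mathcal A$ and at most $-1$ on $\mathcal B$. Scale it to norm one, and call its matrix $H$. Let $\hat v\hat v'$ and $\hat d\hat d'$ be best approximations of rank at most one to the positive and negative parts of $H$. Regard $\hat v+\hat d$ and $\hat v-\hat d$ as affine functions, scale them to have unit normals, and return this pair with all four choices of signs.*

**Theorem 3.2 (Correctness of QA)** *In configuration (X), one of the pairs returned by QA is $\delta_1$-accurate.*

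**Proof.** Let $h$ be the scaled quadratic. Apply Lemma 2.3 to $\pm h$ on both patches. Up to errors $\lesssim N^{-0.9}$, we get $h=m_1\ell_1=m_2\ell_2$.

Compose this with the projection $\pi$ onto the plane $\ell_2=0$. We have $\|\ell_1\circ\pi\|\gtrsim1$, because $|\ell_1(y_2)|\ge\rho$. Affine functions satisfy $\|f_1f_2\|\ge\|f_1\|\|f_2\|/\sqrt2$. Hence $\|m_1\circ\pi\|\lesssim N^{-0.9}$. Since $m_1-m_1\circ\pi$ is a multiple of $\ell_2$,
$$\epsilon:=\|h-\kappa\ell_1\ell_2\|\lesssim N^{-0.9}\quad\text{for some }\kappa\text{ with }|\kappa|\gtrsim1.$$

Write $\kappa\ell_1\ell_2$ as a product of multiples of $\ell_1$ and $\ell_2$ of equal norm, with coefficient vectors $v+d$ and $v-d$. Then $v\perp d$, and the product has matrix $vv'-dd'$. Taking the positive part is a contraction in the Frobenius norm. Hence $\|\hat v\hat v'-vv'\|\le2\epsilon$.

Choose the sign of $\hat v$ so that $\hat v\cdot v\ge0$. Then
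$$|\hat v-v|^4\le|\hat v-v|^2|\hat v+v|^2\le2\|\hat v\hat v'-vv'\|^2\le8\epsilon^2.$$
The same holds for $\hat d$. After scaling, one returned pair has error $\lesssim N^{-0.45}$. □

## 4 From Approximate Planes to Separation

Given a tuple $(\hat\ell_j)$ and a tolerance $\delta$, call the $j$th sign at $x$ *certain* if $|\hat\ell_j(x)|>\delta\langle x\rangle$. Consider all vectors in $\{-1,1\}^k$ that agree with the certain signs at $x$ and produce the class of $x$. If they all have the same $j$th entry $s_j(x)$, call $x$ *settled* for $j$.

A **$\delta$-correction** solves, for each $j$, the linear system
$$s_j(x)\,\ell(x)\ge1\quad\text{for all data points }x\text{ settled for }j. \tag{11}$$
It then replaces $\hat\ell_j$ by the solution $\ell$, scaled to have a unit normal.

**Lemma 4.1 (Correction)** *Let a tuple be $\delta$-accurate, with $\delta\le\delta_1$. Then the systems (11) are solvable, and the corrected tuple is $N^{-0.8}$-accurate. It classifies correctly every data point $x$ at which $|\ell_j(x)|\le2\delta\langle x\rangle$ holds for at most one $j$.*

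**Proof.** Certain signs are true signs, and hence so are settled signs. A large multiple of $\ell_j$ therefore solves (11).

On $G_j$ all signs other than the $j$th are certain, so every data point there is settled for $j$. Lemma 2.3 gives accuracy $\lesssim N^{-0.9}$.

At a point $x$ as in the statement, at most one sign is uncertain. The certain signs are reproduced by (11). The remaining sign is either settled, and then reproduced as well, or has no effect on the class of $x$. □

**Algorithm 4.1 (Separation algorithm (SA))** *Run FA in configuration (P), or QA in configuration (X). Apply to each tuple a $\delta_1$-correction and then an $N^{-0.8}$-correction. Among the tuples for which both succeed, return one that misclassifies the fewest points.*

Call a point $x$ *critical* if $|\ell_j(x)|\le N^{-3/4}\langle x\rangle$ for two different $j$.

**Theorem 4.1 (Separation in the presence of a seed)** *For every $k\ge2$ and $R\ge1$ there is a constant $C$ with the following property. Let $\mathcal A$ and $\mathcal B$ be separated by $(R,\rho)$-exposed planes in configuration (P) or (X). Suppose that the data contain a seed of $N\ge(n/\rho)^C$ points.*

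*Given the data, the configuration and $k,R,\rho,N$, SA runs in polynomial time. With probability at least $1-N^{-1/(6k)}$, it returns $k$ planes that misclassify at most as many points as there are critical points outside the seed. In particular, the separation is then exact if there are no such points, as when the seed is the whole data set.*

**Proof.** The number of programs solved is $\lesssim1$, and each has polynomial size. By Lemma 2.1, Theorems 3.1 and 3.2, and Lemma 4.1, some final tuple errs only at critical points, except with probability $N^{-1/7}+\delta_1$. It remains to show that the seed is unlikely to contain a critical point.

Let $\epsilon=N^{-3/4}$. Fix $z$, and put $Z=|z|+N^{0.01}$. Apart from an event of probability at most $N^{-3}$, we have $\langle x\rangle\le Z$. Consider two planes, say the first two, and let $\theta$ be the sine of their angle. Let $p(z)$ be the probability that
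$$\langle x\rangle\le Z,\qquad|\ell_1(x)|\le\epsilon Z,\qquad|\ell_2(x)|\le\epsilon Z.$$
Bounds on the Gaussian density give
$$p(z)\le\min\{\epsilon Z,\ \epsilon^2Z^2/\theta\}.$$
If $\theta>\sqrt\epsilon$, the second bound is at most $\epsilon^{3/2}Z^2$.

Suppose that $\theta\le\sqrt\epsilon$. The function $\ell_2-(u_1\cdot u_2)\ell_1$ has gradient of norm $\theta$, and has absolute value at least $\rho$ at $y_1$. So $p(z)>0$ requires
$$\rho\le2\epsilon Z+\theta(Z+R)\le4\sqrt\epsilon\,Z.$$
The first bound is then at most $4\epsilon^{3/2}Z^2/\rho$.

By (1), $EZ^2\lesssim N^{0.02}$. A seed point is therefore critical with probability $\lesssim N^{-1.105}$. The seed contains a critical point with probability at most $N^{-0.1}$. Adding the three failure probabilities completes the proof. □

**Remark 4.1** *For $k=2$ and no critical points, the solutions of the last systems (11) give objective value zero in the bilinear programs (13) and (15) of [4]. They are thus global solutions of those programs.*

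**Corollary 4.1 (Learning with a perturbed component)** *Fix $k$ and $R$, and let points be classified by $(R,\rho)$-exposed planes in configuration (P) or (X). Let them be drawn from $\alpha\mu+(1-\alpha)\mu_1$, where:*

* *$\mu$ is the law of $z+g$, with $Ezz'\preceq R^2I$ and $g$ an independent standard Gaussian;*
* *$\mu_1$ is any distribution that gives the planes measure zero, and gives measure at most $\epsilon/4$ to the points within distance $\gamma\langle x\rangle$ of two planes.*

*Then $k$ planes with error at most $\epsilon$ can be found with probability at least $0.9$. The time and sample size are polynomial in $n$, $1/\rho$, $1/\alpha$, $1/\gamma$ and $1/\epsilon$.*

**Proof.** Let $N$ be the least integer exceeding $(n/\rho)^C$, $\gamma^{-4/3}$, $4/\epsilon$ and $100^{6k}$. Draw a large constant multiple of $N/\alpha+n/\epsilon^2$ points. With probability at least $0.99$, at least $N$ of them come from $\mu$, and the first $N$ of these form a seed.

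By the preceding proof, the critical points have total measure at most $\epsilon/4+1/N\le\epsilon/2$. With probability at least $0.99$, their fraction in the sample is at most $3\epsilon/4$. Apply Theorem 4.1. The classifiers have VC dimension $O(n)$ for fixed $k$, so with probability at least $0.99$ all their true and sample errors differ by at most $\epsilon/4$. □

## 5 Hardness Results

We show that some lower bound on the noise is necessary, and so is the exception for critical points. The construction adapts that of Blum and Rivest [6]. Gaussian numbers are generated here to polynomially many bits.

**Theorem 5.1 (Limits of exact separation)** *Fix any $C$. Consider configuration (P) with two $(R,\rho)$-exposed planes and a seed of $N\ge(n/\rho)^C$ points. Unless NP = RP, for neither of the following classes is there a randomized polynomial-time algorithm that finds an exact separation of this type with probability at least $1/2$ on every instance.*

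*(i) The seed is the whole data set, $R=36\sqrt{\ln N}$ and $\rho=1$.*

*(ii) The seed is standard Gaussian, $R=2$, $\rho=1/2$, and there are $O(n)$ further points.*

**Proof.** Take a family of triples from $\{1,\dots,n\}$ in which each element occurs exactly four times. It is NP-complete to decide whether there is a partition $(I_1,I_2)$ that splits every triple [8]. In such a partition, both parts have at least $n/3$ elements.

*(i)* Put $\lambda=12\sqrt{\ln N}$ and $T=\lambda\sqrt n$. The centers of $\mathcal B$ are the points $Te_i$. The centers of $\mathcal A$ are $0$ and the points $T(e_i+e_j+e_l)$, one for each triple. Take $n^{\max(C,4)}$ perturbed copies of each center, rounding up if necessary. The second moment matrix of the centers is at most $6\lambda^2I$, so (1) holds with $R=3\lambda$.

Given a splitting partition, define
$$f_1(x)=T/2-\sum_{i\in I_1}x_i+3\sum_{i\in I_2}x_i.$$
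Define $f_2$ by exchanging $I_1$ and $I_2$. These two planes classify the centers correctly, at distance at least $\lambda/6$. With probability $1-O(1/N)$, they classify all the copies correctly. The points
$$y_j=\frac{T}{2|I_j|}\sum_{i\in I_j}e_i$$
show that the planes are $(R,1)$-exposed.

With probability $1-o(1)$, two further facts hold for every center and every unit vector $w$. The mean of $(w\cdot g)^2$ over the copies is at most $2$, by Chebyshev's inequality for the sample covariance. Also, some copy has $w\cdot g\le-2$, by the argument for Lemma 2.1(a).

Now take any exact separation. Color $i$ by a plane that cuts off at least half the copies of $Te_i$. If that plane is $\ell$, with unit normal, then the first fact gives $\ell(Te_i)<2$. The second gives $\ell>2$ at all centers of $\mathcal A$. A triple of one color would contradict the identity
$$\ell(Te_i)+\ell(Te_j)+\ell(Te_l)=\ell\big(T(e_i+e_j+e_l)\big)+2\ell(0).$$
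Thus the separation yields a splitting partition.

*(ii)* Take $T=1$ and embed the unperturbed centers in $R^{n+2}$. Add a standard Gaussian seed, classified by the quadrant $x_{n+1}>0$, $x_{n+2}>0$.

Suppose that a splitting partition exists. For small enough $\epsilon>0$, the planes $x_{n+j}+\epsilon f_j=0$, $j=1,2$, are $(2,1/2)$-exposed. With probability at least $0.99$ they produce exactly these classes. Any exact separation yields a splitting partition by the same identity. □

## 6 Conclusion

Separation by two planes, and polyhedral separation by a fixed number of planes, become tractable when the planes are exposed and the data contain a large enough seed. The seed may be a vanishing fraction of the data. The remaining points matter only through the number of them that lie very close to two planes.

The constant $C$ given by the proof is large, and we make no claim about the algorithms of [4] or about problems of the sizes tested there. The distribution-free learning problem without a seed is not settled by these results. Two narrower questions also remain. One is the complexity for relative noise between a constant and $1/\sqrt{\ln N}$. The other is whether a seed suffices for arbitrary Boolean combinations of three or more planes.

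## A Proof of the Sampling Lemma

By Sauer's lemma, $\mathcal S$ cuts out at most $\Gamma=(2N)^{O(n^2)}$ subsets of any $2N$ points. The following symmetrization arguments need independence, but not identical distributions.

For (a), draw an independent copy of the seed. Suppose that some $S$ with $\Pr(S)\ge N^{-0.9}$ misses the seed. By Chebyshev's inequality, with probability at least $1/2$ it contains at least $N^{0.1}/2$ points of the copy. Exchange the $i$th points of the two samples at random, independently for each $i$. A fixed subset with at least $N^{0.1}/2$ points falls entirely in the copy with probability at most $2^{-N^{0.1}/2}$. Hence (a) fails with probability at most $2\Gamma\,2^{-N^{0.1}/2}$.

For (b), fix $f$. By (1) and independence, $Ef^2$ is bounded by a constant. Symmetrization and the maximal inequality for $\Gamma$ Rademacher sums give
$$E\sup_{S\in\mathcal S}\Big|\frac1N\sum_i(1_Sf)(z_i,g_i)-E\,1_Sf\Big|\le2\Big(\frac{2\ln(2\Gamma)\,Ef^2}{N}\Big)^{1/2}.$$
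There are $\lesssim1$ choices of $f$. By Markov's inequality, (b) fails with probability $\lesssim N^{-1/6}\sqrt{\ln N}$. By (2), the two failure probabilities sum to at most $N^{-1/7}$. □

## References

[1] J. Alman, S. Patel, and R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

[2] B. Barak, P. K. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In *Proceedings of STOC*, 2017.

[3] E. B. Baum. A polynomial time algorithm that learns two hidden unit nets. *Neural Computation*, 2:510–522, 1990.

[4] K. P. Bennett and O. L. Mangasarian. Bilinear separation of two sets in n-space. Computer Sciences Technical Report 1109, University of Wisconsin, 1992.

[5] A. Blum and R. Kannan. Learning an intersection of a constant number of halfspaces over a uniform distribution. *Journal of Computer and System Sciences*, 54:371–380, 1997.

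[6] A. Blum and R. L. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 5:117–127, 1992.

[7] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. In *Proceedings of COLT*, 2024.

[8] A. Darmann and J. Döcker. On a simple hard variant of Not-All-Equal 3-Sat. *Theoretical Computer Science*, 815:147–152, 2020.

[9] I. Diakonikolas, D. M. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

[10] I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Learning intersections of two margin halfspaces under factorizable distributions. In *Proceedings of COLT*, 2025.

[11] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *Journal of Computer and System Sciences*, 63:639–671, 2001.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin, 1988.

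[13] D. M. Kane, A. Klivans, and R. Meka. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. In *Proceedings of COLT*, 2013.

[14] S. Karmalkar, A. Klivans, and P. K. Kothari. List-decodable linear regression. In *Advances in Neural Information Processing Systems*, 2019.

[15] A. Klivans and R. A. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74:35–48, 2008.

[16] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11:796–817, 2001.

[17] N. Megiddo. On the complexity of polyhedral separability. *Discrete and Computational Geometry*, 3:325–337, 1988.

[18] S. Patel and S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

[19] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

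[20] G. Szegő. *Orthogonal Polynomials.* American Mathematical Society, Providence, fourth edition, 1975.

[21] S. Tikhonov and A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.

[22] S. Vempala. A random-sampling-based algorithm for learning intersections of halfspaces. *Journal of the ACM*, 57(6), Article 32, 2010.

[23] S. Vempala. Learning convex concepts from Gaussian distributions with PCA. In *Proceedings of FOCS*, 2010.

[24] Learning intersections of two halfspaces. arXiv:2612.19653, 2026.
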